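# Critical points of kernel smoothing on manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Morse function on a compact manifold of dimension $d\ge2$ is observed without noise at $n$ random points and extended by normalized Gaussian kernel smoothing with bandwidth $\varepsilon\to0$. We show that the number and indices of its critical points are recovered with probability tending to one if and only if $n\varepsilon^d\to\infty$. For smaller bandwidths, spurious critical points appear but remain rare: of the $n$ Voronoi cells of the sample, they occupy a number of order $\min\{(n\varepsilon^d)^{-2/d},\log n\}^{d-1}$. After a random linear perturbation of the function, this is also the order of the number of critical points. We further determine the bandwidth at which they appear far from the true ones.

## 1 Introduction

Many summaries of a function on a manifold, such as its modes or its persistence diagram, are governed by its critical points. If the function is known only on a random sample, it can be extended by normalized kernel smoothing. Bae and Polonik (2026) study this operator for the Gaussian kernel and noiseless values. Their Theorems 4.3 and 4.4 show that normalization reduces the fluctuations by one factor of the bandwidth $\varepsilon$, and by a second factor at a critical point of the function. This suggests a question about the smoothed function itself: *how many critical points does it have?*

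The usual way to control critical points is through $C^2$-convergence (see Maullin-Sapey and Davenport, 2025). Theorem 5.2 of Bae and Polonik (2026) provides it when $n\varepsilon^{d+4}/\log(1/\varepsilon)\to\infty$, and the variance term of their bound alone requires $n\varepsilon^{d+2}/\log(1/\varepsilon)\to\infty$. We treat every vanishing bandwidth.

- Exact recovery holds if and only if $n\varepsilon^d\to\infty$. No logarithmic factor is needed.
- If $n\varepsilon^d\to0$, the number of Voronoi cells containing a critical point has order $\min\{(n\varepsilon^d)^{-2/d},\log n\}^{d-1}$. It is therefore *polylogarithmic however small the bandwidth is*. For a randomly perturbed function, the same holds for the number of critical points.
- Spurious critical points at a fixed distance from the true ones appear when $n\varepsilon^d(\log n)^{d/2}$ falls to order $1$ if $d=2$, and to order $\log\log n$ if $d\ge3$.

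On the real line, total positivity of the Gaussian kernel implies that the smoother crosses no level more often than the data do (Karlin, 1968). Silverman (1981) and Chaudhuri and Marron (2000) use total positivity in statistics. In higher dimensions such control is lost, and a Gaussian mixture can have more modes than components (Carreira-Perpiñán and Williams, 2003; Edelsbrunner et al., 2013).

The closest earlier results count modes of kernel density estimators (Mammen et al., 1992; Konakov and Mammen, 1997; Geshkovski et al., 2024) and false zeros of derivatives in noisy kernel regression (Riedel, 1997). They rest on the Kac–Rice formula for Gaussian or nearly Gaussian processes. In those problems, spurious modes appear once the second derivative is no longer estimated consistently, and their number then grows polynomially. We are not aware of corresponding results for noiseless smoothing. Here the spurious critical points come from rare, nearly degenerate configurations of $d+2$ sample points.

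Section 2 fixes notation. Section 3 treats exact recovery, Section 4 the number of critical points, and Section 5 their location. Section 6 gives two applications, and Section 7 states the limits of the results. All proofs are in the appendix.

## 2 Preliminaries

For a submanifold $\mathbb M\subset\mathbb R^D$, let $P_x$ be the orthogonal projection onto $T_x\mathbb M$ and $\mathrm{II}_x$ the second fundamental form. Gradients and Hessians are intrinsic, and $|\cdot|$ is the Euclidean norm.

For $f\in C^2(\mathbb M)$, let $\mathrm{Crit}(f)=\{x:\nabla f(x)=0\}$. The function is *Morse* if its Hessian is nonsingular on this set. The *index* of a critical point is the number of negative eigenvalues of the Hessian.

Given $X_1,\dots,X_n\in\mathbb M$, the *cell* of $X_i$ is the set of $x\in\mathbb M$ with $|x-X_i|\le|x-X_j|$ for all $j$. We write "w.h.p." for "with probability tending to one".

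## 3 Recovery of critical points

**Assumption 3.1.** $\mathbb M\subset\mathbb R^D$ is a smooth closed submanifold (compact, with empty boundary) of dimension $d\ge2$.

**Assumption 3.2.** The points $X_1,\dots,X_n$ are independent with a common continuous density $\rho>0$ on $\mathbb M$.

**Assumption 3.3.** $f\in C^2(\mathbb M)$ is a Morse function.

These assumptions are in force throughout, except that Theorem 4.2 does not need the third. Our object is
$$
F_\varepsilon(x)=\overline{\mathbf T}_{n,\varepsilon}[f](x)=\frac{\sum_i e^{-|X_i-x|^2/2\varepsilon^2}f(X_i)}{\sum_i e^{-|X_i-x|^2/2\varepsilon^2}},\qquad x\in\mathbb M .
$$

**Theorem 3.4.** *Let $\varepsilon=\varepsilon_n\to0$.*

*(a) If $n\varepsilon^d\to\infty$, then w.h.p. $F_\varepsilon$ is Morse and there is an index-preserving bijection $z\mapsto\hat z$ from $\mathrm{Crit}(f)$ onto $\mathrm{Crit}(F_\varepsilon)$. It satisfies $|\hat z-z|=o_{\mathbb P}(\varepsilon)$.*

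*(b) If $n\varepsilon^d$ is bounded, then for every $k$,*
$$\liminf_{n\to\infty}\mathbb P(F_\varepsilon\text{ has at least }k\text{ local maxima})>0 .$$

Part (a) includes $n\varepsilon^d=o(\log n)$, where the sample has holes much wider than the bandwidth. Such holes create no critical points.

## 4 The number of critical points

The rate in this section is $L_{n,\varepsilon}^{d-1}$, where
$$L_{n,\varepsilon}=1+\min\{(n\varepsilon^d)^{-2/d},\ \log n\},\qquad L_{n,0}=1+\log n .$$

### 4.1 Counting cells

**Theorem 4.1.** *(a) Fix $m_0\ge1$ and let $0\le\varepsilon\le(m_0/n)^{1/d}$. Let $S_{n,\varepsilon}$ be the number of cells that meet $\mathrm{Crit}(F_{\varepsilon'})$ for at least one positive $\varepsilon'\in[\varepsilon,(m_0/n)^{1/d}]$. Then*
$$\mathbb E S_{n,\varepsilon}\le C L_{n,\varepsilon}^{d-1}.$$

*(b) If $n\varepsilon^d\to0$, then w.h.p. at least $cL_{n,\varepsilon}^{d-1}$ cells contain a local maximum of $F_\varepsilon$ in their interior.*

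*The constants $c,C>0$ depend on $\mathbb M,\rho,f$, and $C$ also depends on $m_0$.*

Informally, the rate arises as follows. At a critical point $x$, the weighted covariance of positions and values vanishes. In tangent coordinates, the convex hull of the points with values above $F_\varepsilon(x)$ must then meet the convex hull of those with values below it. This is impossible if $f$ is linear.

At $\gamma$ sample spacings from $\mathrm{Crit}(f)$, level sets bend by about $1/\gamma$ over one spacing. The hulls of nearby points then meet with probability about $\gamma^{-d}\log^{d-2}\gamma$. The kernel weights must also differ by a power of $\gamma$, which requires $\log\gamma\lesssim(n\varepsilon^d)^{-2/d}$. Summing over cells gives $L_{n,\varepsilon}^{d-1}$.

### 4.2 Counting points

A cell may contain several critical points. To count them all, we average over linear functions, following the idea of Chern and Lashof (1957).

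**Theorem 4.2.** *Let $f\in C^2(\mathbb M)$ be arbitrary. Let $a\in\mathbb R^D$ be independent of the sample, with a fixed Lebesgue density, and put $f_a=f+\langle a,\cdot\rangle$. Let $\varepsilon=\varepsilon_n\to0$ and $\alpha>0$. There is a constant $C$ such that, for all large $n$ and with probability at least $1-\alpha$, the function $\overline{\mathbf T}_{n,\varepsilon}[f_a]$ is Morse and*
$$C^{-1}L_{n,\varepsilon}^{d-1}\le\#\mathrm{Crit}\big(\overline{\mathbf T}_{n,\varepsilon}[f_a]\big)\le C L_{n,\varepsilon}^{d-1}.$$

The density of $a$ may be supported in an arbitrarily small ball. There is no lower bound on $\varepsilon$.

## 5 The location of spurious critical points

Let $\mathcal D_\eta$ be the event that $F_\varepsilon$ has a critical point at distance at least $\eta$ from $\mathrm{Crit}(f)$. Put $\Lambda_n=n\varepsilon^d(\log n)^{d/2}$.

**Theorem 5.1.** *Let $\varepsilon=\varepsilon_n\to0$, and fix a sufficiently small $\eta>0$.*

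*(a) If $d=2$, then $\mathbb P(\mathcal D_\eta)\to0$ if and only if $\Lambda_n\to\infty$.*

*(b) If $d\ge3$, there are $c,C>0$ such that $\mathbb P(\mathcal D_\eta)\to0$ when $\Lambda_n\ge C\log\log n$, and $\mathbb P(\mathcal D_\eta)\to1$ when $\Lambda_n\le c\log\log n$.*

Thus all critical points can stay near true ones even when $n\varepsilon^d\to0$, so that a typical kernel window contains no observation.

## 6 Applications

### 6.1 Data-dependent bandwidths

Theorem 4.1(a) is simultaneous in the bandwidth. Any rule with values in $(0,(m_0/n)^{1/d}]$ therefore produces critical points in $O((\log n)^{d-1})$ cells on average, however it depends on the data.

### 6.2 Size of persistence diagrams

The sublevel set persistence diagram of a Morse function has at most as many off-diagonal points as the function has critical points. In the setting of Theorem 4.2, the diagram of the smoother thus has $O_{\mathbb P}((\log n)^{d-1})$ points for every vanishing bandwidth sequence, without any thresholding.

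## 7 Discussion

For a fixed Morse function and bounded $n\varepsilon^d$, our upper bound counts cells. We expect the same bound for the critical points themselves, but have proved it only under the perturbation of Theorem 4.2. The lower bounds, and Theorems 3.4 and 5.1, hold for every Morse function.

All results assume exact function values. They do not cover the smoothing of an estimated heat kernel signature considered by Bae and Polonik (2026).

## Appendix A: Proofs

### A.1 Auxiliary results

**Rescaling.** Each proof chooses a length $\ell=\ell_n\to0$ with
$$m:=n\ell^d\ge1,\qquad \beta:=\ell^2/\varepsilon^2\ge1 .$$
Lengths are then measured in units of $\ell$, and function values in units of $\ell^2$. Write $y$ and $F$ for the rescaled $f$ and $F_\varepsilon$, and $B(z,r)$ for a Euclidean ball intersected with $\mathbb M$. The sample has intensity $m\rho$.

We always take $n$ large. Constants $c,C$ depend on $\mathbb M,\rho,f$, and on a bound for $m$ where $m$ is assumed bounded.

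Put $\gamma(x)=1+|\nabla y(x)|$. Since $f$ is Morse,
$$\gamma(x)\asymp1+\mathrm{dist}(x,\mathrm{Crit}(f)),\qquad\gamma\le C/\ell,\qquad\mathrm{vol}\{\gamma\le s\}\le Cs^d.\tag{1}$$
We have $\|\mathrm{II}\|\le C\ell$ and $\|P_x-P_o\|\le C\ell|x-o|$. For all $o,x,x'\in\mathbb M$,
$$|y(x)-y(x')-\langle\nabla y(o),x-x'\rangle|+\ell^{-1}|(I-P_o)(x-x')|\le C|x-x'|\big(|x-o|+|x'-o|\big).\tag{2}$$
To see this, extend $f$ and the coordinate functions of $\mathbb M$ to compactly supported $C^2$ functions that are constant on short normal segments, and apply Taylor's formula.

We use the graph chart $\varphi_o(p)=o+p+\mathsf n_o(p)$ for $p\in T_o\mathbb M$, $|p|\le c/\ell$. Its normal part vanishes to second order at $0$, and $\|D^2\mathsf n_o\|\le C\ell$.

**Regularity of the sample.** A small $\kappa>0$ and a large integer $R_0$ will be fixed in Lemma A.2. Put $R_*=\lceil\log(1/\ell)\rceil$. For an integer $R\in[R_0,R_*]$, call the sample *$R$-regular at $z$* if

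1. every $B(z',\kappa R)$ with $z'\in B(z,2R)$ contains at least $c_0mR^d$ sample points, and
2. $\sum_j e^{-|X_j-z|/R}\le C_0mR^d$.

Let $R(z)$ be the least such $R$. Let $\Omega$ be the event that the sample is $R_*$-regular at each of its points and that every point of $\mathbb M$ is within $R_*$ of the sample. Since $R\ge2$, constant factors can be absorbed into powers $R^C$.

**Lemma A.1.** *For suitable $c_0,C_0$, $R$-regularity at $z$ fails with probability at most $Ce^{-cmR^d}$. This remains true given the positions of $d+2$ specified sample points, one of which may be $z$. Moreover, $n\mathbb P(\Omega^c)\to0$.*

*Proof.* There is a family of at most $C$ balls of radius $\kappa R/2$ such that each ball in the first condition contains one of them. Apply Chernoff's bound to these.

For the second condition, the inequality $e^s\le1+2s$ on $[0,1]$ bounds the exponential moment of the sum by $e^{CmR^d}$, and Markov's inequality applies. Prescribed points can only help in the first condition, and add at most $d+2$ in the second.

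A union bound over the sample and over a net of $\mathbb M$ gives $n\mathbb P(\Omega^c)\le Cm^2\ell^{-2d}e^{-cmR_*^d}$. This tends to zero because $d\ge2$. ∎

**Local notation.** Given $x\in\mathbb M$, relabel a nearest sample point as $X_0$. Put $y_j=y(X_j)$ and
$$A_j=\tfrac12\big(|X_j-x|^2-|X_0-x|^2\big),\qquad w_j=e^{-\beta A_j}\le w_0=1,\qquad W=\sum_jw_j,$$
$$r_j=y_j-F(x),\qquad u_j=w_jr_j,\qquad h_j=|X_j-X_0|,\qquad p_j=P_x(X_j-X_0).$$
Then
$$\sum_ju_j=0,\qquad\nabla F(x)=\frac\beta W\sum_ju_jp_j.\tag{3}$$
Define also
$$\sigma^2=\sum_jw_jr_j^2,\qquad Q=\sum_j|u_j|\,h_j\,|X_j-x|,\qquad g=\nabla y(X_0),\qquad\gamma=\gamma(X_0).$$
Given $R$, let $J=\{j\ne0:h_j\le10R\}$ and $w_*=e^{-5\beta R^2}$. Given $o\in\{x,X_0\}$, write $P_o(X_j-X_0)=t_j\theta_j$ for $j\in J$, where $t_j>0$ and $|\theta_j|=1$.

**Lemma A.2.** *Suppose that $\Omega$ holds and the sample is $R$-regular at $X_0$. Then $|x-X_0|\le R$. There are $d$ indices in $J$, called basis indices, with $w_j\ge w_*$ and $t_j\ge1$, whose directions $\theta_j$ form a matrix with singular values at least $1/2$.*

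*If $x$ is a critical point of $F$, the following also hold.*

*(a) $c\,mw_*\gamma^2\le\sigma^2\le CQ$ and $\sigma^2\le CmR^{d+4}$. In particular, $\log\gamma\le C\beta R^2$.*

*(b) $\sum_jw_jr_j^2h_j^2\le CR^2\sigma^2$ and $|\sum_ju_j(X_j-X_0)|\le C\ell Q$.*

*(c) There is $b\in\mathbb R^J$ with $\sum b_j\theta_j=0$ and $\|b\|_1\ge cQ/R$, such that $b_j=u_jt_j$ except at the basis indices. At those indices,*
$$|b_j-u_jt_j|\le\begin{cases}C\sqrt{mw_*}\,\sigma,&o=x,\\ C(e^{-R^2}/\gamma+\ell^2R)\,Q,&o=X_0.\end{cases}$$

*(d) If $m$ is bounded and $o=X_0$, then $\sum|b_j||\langle g,\theta_j\rangle|\le R^C\|b\|_1$.*

*Proof.* The constants in this proof do not depend on $R_0$.

Since $|x-X_0|\le R_*$, a geodesic of length at most $|x-X_0|+1$ joins $X_0$ to $x$. If $|x-X_0|>R$, a sample point within $\kappa R$ of its point at arc length $R$ would be closer to $x$ than $X_0$ is. Hence $|x-X_0|\le R$.

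It follows that $w_j\ge w_*$ when $h_j\le2R$. By (2), $h_j/2\le t_j\le h_j$ on $J$. For small $\kappa$, sample points within $\kappa R$ of $\varphi_{X_0}(Re_i)$, $1\le i\le d$, provide the basis indices.

Call $j$ *far* if $h_j>10R$. For such $j$ we have $A_j\ge0.4h_j^2$, so $w_j\le e^{-10\beta R^2}e^{-0.3h_j^2}$. Regularity gives
$$\sum_{\rm far}w_jh_j^6\le Cmw_*e^{-R^2},\qquad|J|+W\le CmR^d,\qquad W\ge cmw_*.\tag{4}$$

*Part (a).* Uniformly for $|v|\le R$,
$$y(\varphi_{X_0}(v))-y_0=\langle g,v\rangle+\tfrac12\nabla^2y(X_0)(v,v)+o(R^2).$$
The Morse property gives $\ell|g|+\|\nabla^2y(X_0)\|\ge c$. Hence the left side has modulus at least $cR(|g|+R)$ for some such $v$. On $B(X_0,2R)$, the Lipschitz constant of $y$ is at most $C(|g|+R)$.

Fix $\kappa$ small enough. Every value of $y$ on $B(X_0,\kappa R)$ then differs by at least $c\gamma$ from every value on $B(\varphi_{X_0}(v),\kappa R)$. On one of these balls, all sample points have $|r_j|\ge c\gamma/2$. This proves the lower bound for $\sigma^2$.

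By (3) and (2),
$$\sigma^2=\sum_ju_j\big(y_j-y_0-\langle\nabla y(x),X_j-X_0\rangle\big)\le CQ .$$
Cauchy–Schwarz and (4) give $Q\le C\sigma(mR^{d+4})^{1/2}$, which completes (a).

*Part (b).* We have $|y_j-y_0|\le C\gamma\max(1,h_j)^2$. Averaging and using (4) gives $|r_0|\le C\gamma R^2$. Thus $|r_j|\le C\gamma h_j^2$ for far $j$, and the first claim follows from (4) and (a). The same estimates give
$$\zeta:=\sum_{\rm far}|u_j|h_j^2\le C\gamma mw_*e^{-R^2}\le C\min\big\{\sqrt{mw_*}\,\sigma,\ e^{-R^2}Q/\gamma\big\}.\tag{5}$$
The vector $\sum u_j(X_j-X_0)$ is normal at $x$, so (2) proves the second claim.

*Part (c).* The projection of this vector by $P_o$ vanishes if $o=x$. It has norm at most $C\ell^2RQ$ if $o=X_0$. Hence $|\sum_Ju_jt_j\theta_j|$ is at most $\zeta$ in the first case and $\zeta+C\ell^2RQ$ in the second. Cancel this sum by changing the basis coefficients.

Finally, $Q\le22R\sum_J|u_j|t_j+2\zeta$. By (5), the bound on $\|b\|_1$ follows once $R_0$ is fixed large enough.

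*Part (d).* By (2), $t_j|\langle g,\theta_j\rangle|\le|r_j|+|r_0|+Ch_j^2$. Also $|r_0|\le\sigma$, $\sum|u_j|\le\sqrt W\sigma$ and $h_j\le2|X_j-x|$. Therefore
$$\sum_J|u_j|t_j|\langle g,\theta_j\rangle|\le(1+\sqrt W)\sigma^2+CQ\le R^CQ.$$
The basis corrections add at most $CQ$, by (1). Now use $\|b\|_1\ge cQ/R$. ∎

**Circuits.** A *circuit* is a tuple of unit vectors $\theta_1,\dots,\theta_{d+1}\in\mathbb R^d$, any $d$ of them independent, with
$$\sum_j\lambda_j\theta_j=0,\qquad\lambda_1=-1,\qquad1\ge|\lambda_2|\ge|\lambda_j|\quad(j\ge3).$$
Necessarily $|\lambda_2|\ge1/d$. Put $\Delta=|\det(\theta_2,\dots,\theta_{d+1})|$. For a unit vector $e$ and $0<\delta\le1$, call the circuit *$\delta$-flat in direction $e$* if $|\lambda_j||\langle e,\theta_j\rangle|\le\delta$ for all $j$.

**Lemma A.3.** *(a) Let $(\theta_j)_{j\in J}$ be unit vectors, any $d$ of them independent, and let $\chi_j\ge0$. Suppose that $b\neq0$, $\sum b_j\theta_j=0$ and $\sum|b_j|\chi_j\le\chi\|b\|_1$. Then $d+1$ of the vectors form a circuit with $|\lambda_j|\chi_j\le(d+1)\chi$ for all its indices.*

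*(b) Fix $\theta_2,\dots,\theta_{d+1}$. If $\Psi(\lambda_3,\dots,\lambda_{d+1})\ge0$ is nonincreasing in each $|\lambda_j|$, then*
$$\int\mathbf 1_{\rm circuit}\,\Psi\,d\theta_1\le C\Delta\int_{[-1,1]^{d-1}}\Psi .$$

*(c) The $\delta$-flat circuits in a given direction have measure at most $C\delta^d\log^{d-2}(2/\delta)$. Those that also satisfy $\Delta\le s$ or $\min_j|\lambda_j|\le s\delta$ have measure at most $Cs\delta^d\log^{d-1}(2/\delta)$.*

*Proof.* (a) This is Carathéodory's argument. Take $\mathrm{sgn}\,0=1$, and minimize $\sum\mu_j\chi_j$ over the polytope
$$\mu\ge0,\qquad\sum\mu_j=1,\qquad\sum\mu_j\,\mathrm{sgn}(b_j)\theta_j=0.$$
The minimum is at most $\chi$ and is attained at a vertex. A vertex has at most $d+1$ nonzero coordinates, and exactly $d+1$ by independence. Divide by the largest, which is at least $1/(d+1)$.

(b) For $t\in[1/2,1]$, the vector $v=t\theta_1$ has coordinates $\mu=t(\lambda_2,\dots,\lambda_{d+1})\in[-1,1]^d$ in the basis $\theta_2,\dots,\theta_{d+1}$. Replacing $\lambda$ by $\mu$ can only increase $\Psi$. Integrate over $v$ and use $dv=\Delta\,d\mu$.

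(c) Let $z_j=|\langle e,\theta_j\rangle|$. The set $\{z_j\le t\}$ has measure at most $Ct$. Flatness gives $z_2\le d\delta$, and expanding the determinant gives $\Delta\le\sum_{j\ge2}z_j$. For $j\ge3$,
$$\iint\mathbf 1\{|\lambda_j|z_j\le\delta\}\,d\lambda_j\,d\theta_j\le C\delta\log(2/\delta),\qquad\iint z_j\mathbf 1\{|\lambda_j|z_j\le\delta\}\,d\lambda_j\,d\theta_j\le C\delta .$$
By (b), the measure is at most $C\delta^{d+1}\log^{d-1}(2/\delta)+C\delta^d\log^{d-2}(2/\delta)$. This proves the first claim.

For the second, either bound $\Delta$ by $s$, or bound $\Delta$ by $1$ and one $\lambda_j$-integral by $2s\delta$. ∎

The independence required in (a) holds almost surely for $o=X_0$, and almost surely for each fixed $o=x$.

**Construction of local maxima.** Let $z^*$ maximize $f$. Call $z$ *admissible* if
$$|z-z^*|\le\eta_0/\ell,\qquad\gamma_0\le\gamma(z)\le e^{\beta/C_1}.$$
Put $Z_z=\sum_{|X_j-z|>R_1}e^{-|X_j-z|}$.

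**Lemma A.4.** *For a small constant $\eta_0$ and large constants $\gamma_0,C_1,R_1$, there are events $E_z$, indexed by admissible $z$, with the following properties.*

*(a) On $E_z\cap\{Z_z\le e^\beta\}$, $F$ has a local maximum in $B(z,R_1)$. Its unique nearest sample point also lies in $B(z,R_1)$.*

*(b) Fix $k$, and let $z_1,\dots,z_k$ be admissible with mutual distances greater than $2R_1$. Then*
$$\mathbb P\Big(\bigcap_iE_{z_i}\Big)\ge\prod_i ce^{-Cm}\frac{\log^{d-2}\gamma(z_i)}{\gamma(z_i)^d},\qquad\mathbb P(E_{z_1}\cap E_{z_2})\le(1+C\ell^d)\,\mathbb P(E_{z_1})\,\mathbb P(E_{z_2}).$$
*Given $\bigcap_iE_{z_i}$, each event $\{Z_{z_i}>e^\beta\}$ has probability at most $Cme^{-\beta}$.*

*Proof.* In this proof $\gamma=\gamma(z)$ and $Y=y\circ\varphi_z$. Choose coordinates with $\nabla Y(0)=(\gamma-1)e_d$. For small $\eta_0$, we have $-CI\le\nabla^2Y\le-c_1I$ on bounded sets.

*The configuration.* Take $v_1,\dots,v_{d+1}$ in balls of small fixed radius around $0,e_1,\dots,e_{d-1},-e_d$, respectively. Let $v_0=\sum_{j\ge1}\mu_jv_j$ with $\sum\mu_j=1$, and write $Y_j=Y(v_j)$. For a small constant $a_0$, require
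$$|Y_1-Y_2|\le a_0,\qquad\tfrac14\le\mu_2\le\tfrac12,$$
$$Y_1-Y_j\ge1,\qquad a_0/2\le\mu_j(Y_1-Y_j)\le a_0\qquad(j\ge3).$$
Let $E_z$ be the event that the sample points in $B(z,R_1)$ are exactly $d+2$ points $X_j=\varphi_z(v_j)$ of this form.

We have $\mu_1\ge1/4$ and $\mu_j\ge c/\gamma$ for all $j$. The number $\bar A=\frac12\sum\mu_j|v_j-v_0|^2$ lies in $[1/64,2]$. By concavity,
$$Y_0\ge\sum\mu_jY_j+c_1\bar A\ge\max_{j\ge1}Y_j-(d+1)a_0+c_1/64 .$$
Thus $a_0\le Y_0-Y_j\le C\gamma$ for $j\ge1$, if $a_0$ is small.

*Part (a).* Write $x=\varphi_z(\xi)$, and define $A_j,w_j$ relative to $X_0=\varphi_z(v_0)$. In $C^1$ on bounded sets,
$$A_j(\xi)=\tfrac12\big(|v_j-\xi|^2-|v_0-\xi|^2\big)+O(\ell^2),\qquad\sum_j\mu_jA_j(\xi)=\bar A+O(\ell^2).\tag{6}$$
Put $\psi_j=\log((Y_0-Y_j)/\mu_j)-\beta A_j$ and $\bar\psi=\sum\mu_j\psi_j$, and let
$$\Gamma=\sum_{j=1}^{d+1}w_j(Y_0-Y_j)=\sum_{j=1}^{d+1}\mu_je^{\psi_j}.$$

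The map $\xi\mapsto(A_j-A_1)_{j=2}^{d+1}$ is $C^1$-close to a uniformly invertible affine map, which vanishes at the circumcenter of $v_1,\dots,v_{d+1}$. The logarithms in the $\psi_j$ are $O(\log\gamma)=O(\beta/C_1)$. For large $C_1$, there is therefore a bounded $\xi^*$ at which all the $\psi_j$ coincide.

Let $U=\{|\xi-\xi^*|\le1/\beta\}$. By (6), on $U$ we have $1/100\le A_j\le3$, and $\bar\psi$ varies by $O(\ell^2)=o(1/\gamma)$. At each point of $\partial U$, some $|\psi_j-\bar\psi|$ is at least $c$. Hence, on $\partial U$,
$$\Gamma=e^{\bar\psi}\Big(1+\sum_j\mu_j\big(e^{\psi_j-\bar\psi}-1-(\psi_j-\bar\psi)\big)\Big)\ge(1+c/\gamma)\,\Gamma(\xi^*).\tag{7}$$

For large $R_1$, the remaining sample points satisfy $A_j\ge|X_j-z|^2/4$ on $U$. Summing over them gives
$$\sum w_j(1+|y_j-y_0|)\le C\gamma e^{-\beta R_1^2/8}Z_z\le e^{-5\beta}.$$
Since $\Gamma\ge a_0e^{-3\beta}$, we obtain $y_0-F=\Gamma\cdot(1+O(e^{-\beta/100}))$ on $U$. For $C_1\ge200$, the relative error is $O(\gamma^{-2})$.

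By (7), if $\gamma_0$ is large, $F$ is smaller on $\partial U$ than at $\xi^*$. It thus has a local maximum inside $U$. All weights other than $w_0$ are less than $1$ there, so $X_0$ is the unique nearest sample point.

*Part (b).* Given $v_1,\dots,v_{d+1}$, the allowed $v_0$ have volume at least $c\prod_{j\ge3}(Y_1-Y_j)^{-1}$. Restrict $v_1$ to the ball of one quarter of the chosen radius.

For $2\le j\le d$, consider lines parallel to $e_d$ passing near the center of the $j$th ball. Inside that ball, $Y_1-Y$ sweeps $[-c\gamma,c\gamma]$ along each such line, at speed comparable to $\gamma$. Integration therefore contributes at least $c/\gamma$ for $v_2$, and at least $c\gamma^{-1}\log\gamma$ for each of $v_3,\dots,v_d$. The point $v_{d+1}$ contributes at least $c/\gamma$. So the configurations have volume at least $c\gamma^{-d}\log^{d-2}\gamma$.

Let $(d+2)!\,\pi_z$ be the probability that $d+2$ independent observations form a configuration in some order. Then $\pi_z\ge c\ell^{d(d+2)}\gamma^{-d}\log^{d-2}\gamma$. Let $q_z\le C\ell^d$ be the probability of $B(z,R_1)$. Both inequalities now follow from
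$$\mathbb P\Big(\bigcap_iE_{z_i}\Big)=\frac{n!}{(n-k(d+2))!}\prod_i\pi_{z_i}\Big(1-\sum_iq_{z_i}\Big)^{n-k(d+2)}.$$
Given this intersection, the other points are independent observations conditioned to avoid the balls. Each $Z_{z_i}$ then has mean at most $Cm$, and Markov's inequality finishes the proof. ∎

For any family of admissible points separated as in (b), let $\Xi=\sum_z\mathbf 1_{E_z}$. Lemma A.4 gives
$$\mathrm{Var}\,\Xi\le\mathbb E\Xi+C\ell^d(\mathbb E\Xi)^2,\qquad\mathbb E\sum_z\mathbf 1\{E_z,\ Z_z>e^\beta\}\le Cme^{-\beta}\,\mathbb E\Xi.\tag{8}$$
If $\mathbb E\Xi\to\infty$ and $me^{-\beta}\to0$, Chebyshev's and Markov's inequalities show that w.h.p. the family produces local maxima in at least $\mathbb E\Xi/2$ distinct cells.

### A.2 Proof of Theorem 3.4

*Part (a).* Take $\ell=\varepsilon$, so that $\beta=1$ and $m\to\infty$. On $\Omega$, Lemma A.2 places each critical point of $F$ within $R=R(X_0)$ of a sample point $X_0$ with $\gamma(X_0)\le e^{CR^2}$. By (1) and Lemma A.1, the expected number of sample points satisfying this inequality with $R_0<R\le R_*$ is at most
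$$C\sum_{R>R_0}m\,e^{CR^2-cm(R-1)^d}\to0,$$
where we use $d\ge2$. Hence w.h.p. all critical points of $F$ lie within a fixed rescaled distance of $\mathrm{Crit}(f)$.

Fix $z\in\mathrm{Crit}(f)$ with Hessian $H_z$, and subtract a constant so that $y(z)=0$. For $k=0,1$, consider
$$\xi\mapsto\frac1m\sum_je^{-|X_j-\varphi_z(\xi)|^2/2}\,y(X_j)^k .$$
For bounded $\xi$, each derivative of a summand is bounded by $Ce^{-|X_j-z|^2/4}$, because $|y(x)|\le C|x-z|^2$. Every derivative of the displayed function therefore has variance $O(1/m)$. By dominated convergence, its mean converges locally uniformly to the corresponding derivative of
$$\rho(z)\int_{\mathbb R^d} e^{-|p-\xi|^2/2}\big(\tfrac12p^\top H_zp\big)^k\,dp .$$
The Sobolev embedding gives convergence in probability in $C^2$ on bounded sets. Taking the ratio,
$$F(\varphi_z(\xi))\to\tfrac12\xi^\top H_z\xi+\tfrac12\mathrm{tr}\,H_z$$
in the same sense. Since $H_z$ is invertible, w.h.p. any fixed ball around $0$ contains exactly one critical point. This point tends to $0$, and its Hessian tends to $H_z$, in probability.

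*Part (b).* Suppose that $n\varepsilon^d\le m_0$, where $m_0\ge1$. Take $\ell=s(m_0/n)^{1/d}$ for a constant $s\ge1$. Then $m=m_0s^d$ and $\beta\ge s^2$.

Choose $k$ separated points near $z^*$ with $\gamma_0\le\gamma\le C_k$, where $C_k$ does not depend on $s$. For large $s$, they are admissible and $kCme^{-\beta}\le1/2$. Lemma A.4 gives $k$ distinct local maxima with probability bounded away from zero. ∎

### A.3 Proof of Theorem 4.1

*Part (a).* Take $\ell=(m_0/n)^{1/d}$, with $\beta=\infty$ if $\varepsilon=0$. Suppose that $\Omega$ holds and that the cell of $X_0$ is counted by $S_{n,\varepsilon}$. Put $R=R(X_0)$ and $o=X_0$.

Apply Lemma A.2 at the relevant bandwidth $\varepsilon'$, and then Lemma A.3(a) with $\chi_j=|\langle g,\theta_j\rangle|$. This gives two necessary conditions:

- $\log\gamma(X_0)\le C\beta R^2$;
- some $d+1$ sample points within $10R$ of $X_0$ have directions forming a $\delta$-flat circuit in direction $g/|g|$, where $\delta=\min(1,R^C/\gamma)$.

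Neither condition involves $\varepsilon'$ or the position of the critical point. Sum over ordered $(d+2)$-tuples of sample points, using polar coordinates in $T_{X_0}\mathbb M$. Given the tuple, the event $R(X_0)=R$ has probability at most $Ce^{-cR^d}$ by Lemma A.1. Lemma A.3(c) yields
$$\mathbb E[S_{n,\varepsilon}\mathbf 1_\Omega]\le\sum_{R\ge R_0}R^Ce^{-cR^d}\int_{\{\log\gamma\le C\beta R^2\}}\frac{\log^{d-2}(2\gamma(z))}{\gamma(z)^d}\,dz.\tag{9}$$
By (1) and a dyadic decomposition, the integral is at most
$$C\big(1+\min\{\beta R^2,\log(1/\ell)\}\big)^{d-1}\le R^CL_{n,\varepsilon}^{d-1}.$$
The series converges, and $\mathbb E[S_{n,\varepsilon}\mathbf 1_{\Omega^c}]\le n\mathbb P(\Omega^c)\to0$. Bounded $n$ are covered by $S_{n,\varepsilon}\le n$.

*Part (b).* Take $\ell=n^{-1/d}$, so that $m=1$ and $\beta\to\infty$. All points of the shell
$$C\le|z-z^*|\le T:=c\min\{e^{\beta/C_1},1/\ell\}$$
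are admissible. For a maximal $3R_1$-separated subset, Lemma A.4 gives
$$\mathbb E\Xi\ge c\int_C^T\frac{\log^{d-2}t}{t}\,dt\ge cL_{n,\varepsilon}^{d-1}\to\infty .$$
The assertion follows from (8). ∎

### A.4 Proof of Theorem 4.2

The function $f_a$ is Morse exactly when $a$ is a regular value of the map $(x,\nu)\mapsto\nu-\nabla f(x)$ on the normal bundle. This is a $C^1$ map between manifolds of equal dimension. By Sard's theorem, the open set of such $a$ has full measure.

By passing to subsequences, we may assume that $n\varepsilon^d$ converges in $[0,\infty]$. If the limit is infinite, apply Theorem 3.4(a) conditionally on $a$. If it is zero, the lower bound follows in the same way from Theorem 4.1(b). If it is positive and finite, the lower bound is trivial.

It remains to prove the Morse property and the upper bound when $n\varepsilon^d\le m_0$. Take $\ell=(m_0/n)^{1/d}$. Up to an arbitrarily small probability, $a$ lies in a compact set $\mathcal K$ of Morse parameters on which its density is bounded. The constants of Lemmas A.1 and A.2 can be chosen uniformly over $\mathcal K$. In particular, $\Omega$ and $R(\cdot)$ do not depend on $a$.

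Call a critical point *balanced* if, for every choice of the nearest point $X_0$,
$$\sum_j|u_j||\langle p_j,\omega\rangle|\ge\ell^{7/4}Q\qquad\text{for all unit }\omega\in T_x\mathbb M.\tag{10}$$
This condition will make the curvature term of the Hessian negligible.

*Step 1: w.h.p. all critical points are balanced.* Fix $a\in\mathcal K$. Suppose that $\Omega$ holds and that (10) fails for some $x$ and $\omega$. Apply Lemma A.2 with $R=R_*$ and $o=X_0$. For $j\in J$,
$$|\langle t_j\theta_j-p_j,\omega\rangle|=\big|\big\langle(I-P_{X_0})(X_j-X_0),(P_x-P_{X_0})\omega\big\rangle\big|\le C\ell^2Rh_j^2 .$$
Since $e^{-R_*^2}\le\ell^2$, Lemma A.2(c) gives $\sum|b_j||\langle\theta_j,\omega\rangle|\le CR\ell^{7/4}\|b\|_1$.

Apply Lemma A.3(a) with $\chi_j=|\langle g,\theta_j\rangle|+\ell^{-7/4}|\langle\omega,\theta_j\rangle|$. We obtain a circuit that is $\delta$-flat in direction $g/|g|$, with $\delta=\min(1,R^C/\gamma)\ge c\ell$, and that satisfies $|\lambda_j||\langle\omega,\theta_j\rangle|\le R^C\ell^{7/4}$.

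Either some $|\lambda_j|\le\ell^{3/2}\le C\ell^{1/2}\delta$, or all $|\langle\omega,\theta_j\rangle|\le R^C\ell^{1/4}$. In the second case $\Delta\le R^C\ell^{1/4}$, because $|P_{X_0}\omega|\ge1/2$. By Lemma A.3(c) and (1), the expected number of tuples of either kind is at most
$$R_*^C\ell^{1/4}\int_{\mathbb M}\gamma(z)^{-d}\,dz\to0,$$
uniformly in $a\in\mathcal K$.

*Step 2: the area formula.* In rescaled units, the perturbation is $\langle G,\cdot\rangle$ with $G=a/\ell$. The gradient (3) is affine in $G$. Its derivative with respect to $P_xG$ is $(\beta/W)\Sigma$, where
$$\Sigma=\sum_jw_j(p_j-\bar p)(p_j-\bar p)^\top,\qquad\bar p=W^{-1}\sum_jw_jp_j.$$
Put $\Sigma_0=\sum w_jp_jp_j^\top=\Sigma+W\bar p\bar p^\top$. The term $j=0$ shows that $\Sigma\ge\bar p\bar p^\top$. On $\Omega$, with $R=R(X_0)$, the basis indices and (4) then give
$$cw_*I\le\Sigma_0\le(1+W)\Sigma\le R^C\Sigma.\tag{11}$$

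Thus, for each $x$ and each normal vector $\nu$ at $x$, exactly one $G=\Phi(x,\nu)$ with normal part $\nu$ makes $x$ critical. The map $\Phi$ is smooth. At a critical point, $\nabla^2F=(\beta/W)H$, where
$$H=\beta\sum_ju_jp_jp_j^\top+\Big\langle\mathrm{II}_x,\sum_ju_j(X_j-X_0)\Big\rangle .$$
Differentiating the equations $\nabla F(x)=0$ and $(I-P_x)G=\nu$ gives a block triangular system. It shows that $\Phi$ has Jacobian $|\det H|/\det\Sigma$. By Sard's theorem, on $\Omega$ the smoother is Morse for almost every $a$.

Let $N_{\rm bal}(a)$ be the number of balanced critical points. Let $\mathcal J(x,\nu)$ be this Jacobian, multiplied by the indicator that $\Omega$ holds, $\ell\Phi(x,\nu)\in\mathcal K$ and $x$ is balanced. The area formula gives
$$\mathbf 1_\Omega\int_{\mathcal K}N_{\rm bal}(a)\,da=\ell^D\int_{\mathbb M}\int_{|\nu|\le C/\ell}\mathcal J(x,\nu)\,d\nu\,dx .$$
The domain of integration has volume at most $C\ell^{-D}$. By Step 1 and Markov's inequality, it suffices to prove
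$$\mathbb E\,\mathcal J(x,\nu)\le CL_{n,\varepsilon}^{d-1}\qquad\text{for each fixed }(x,\nu).\tag{12}$$

*Step 3: bounding the Jacobian.* Suppose that the indicator equals one. Take $R=R(X_0)$ and $o=x$. For a unit vector $\omega$, let $\|\omega\|_0^2=\omega^\top\Sigma_0\omega$. By (10) and Cauchy–Schwarz,
$$\ell^{7/4}Q\le\sigma\|\omega\|_0.\tag{13}$$
Lemma A.2(b) now gives
$$|H\omega|\le C\beta R\sigma\|\omega\|_0+C\ell^2Q\le C\beta R\sigma\|\omega\|_0.$$
Together with (11), this implies
$$\mathcal J\le R^C\beta^d\,\frac{\sigma^d}{\sqrt{\det\Sigma_0}}.\tag{14}$$
Combining (11), (13) and Lemma A.2(a), we also have
$$\Sigma_0\ge\tau^2\sigma^2I,\qquad\tau:=R^{-C}\max\{\ell^{7/4},\sqrt{w_*}\},\qquad0\le\log(1/\tau)\le CR^2L_{n,\varepsilon}.\tag{15}$$

Put $\chi_j=1/(\sqrt{w_j}\,t_j)$. Lemma A.2 gives $\sum|b_j|\chi_j\le\sqrt{|J|}\,\sigma+C\sigma$ and $\|b\|_1\ge c\sigma^2/R$. By Lemma A.3(a), there is a circuit, relabelled $1,\dots,d+1$, such that
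$$\sigma\le R^Cs_{\min},\qquad\text{where }\ s_j=\frac{\sqrt{w_j}\,t_j}{|\lambda_j|},\quad s_{\min}=\min_js_j .$$

Let $i\in\{1,2\}$ be the index with the smaller $s_i$. The directions other than $\theta_i$ have determinant of modulus $|\lambda_i|\Delta\ge\Delta/d$. By (15),
$$(d+1)\Sigma_0\ge\sum_{j\ne i}\big(\lambda_j^2s_j^2+\tau^2\sigma^2\big)\theta_j\theta_j^\top .$$
Taking determinants in (14),
$$\mathcal J\le\frac{R^C\beta^d}{\Delta}\prod_{j\ne i}\min\Big\{\frac{s_{\min}}{|\lambda_j|s_j},\frac1\tau\Big\}.$$

Let $\phi(\lambda)=\min\{|\lambda|^{-1},(\tau|\lambda|)^{-1/2}\}$. For $0\le v\le1$, we have $\min\{v/|\lambda|,1/\tau\}\le\sqrt v\,\phi(\lambda)$. By the choice of $i$, the factor with index in $\{1,2\}$ is at most $d\,(s_{\min}/s_1)^{1/4}(s_{\min}/s_2)^{1/4}$. Therefore
$$\mathcal J\le\frac{R^C\beta^d}{\Delta}\prod_{j=3}^{d+1}\phi(\lambda_j)\prod_{j=1}^{d+1}\Big(\frac{s_{\min}}{s_j}\Big)^{1/4}.\tag{16}$$
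The right side depends only on $x$, $R$ and the $d+2$ selected points. It does not depend on $a$.

*Step 4: integrating the bound.* Sum (16) over $R$ and over ordered tuples with $|X_0-x|\le R$, $h_j\le10R$ and $A_j\ge0$. By Lemma A.1, the condition $R(X_0)=R$ contributes a factor $Ce^{-cR^d}$.

Fix $X_0$ and the directions $\theta_j$, which determine the $\lambda_j$. In the chart at $x$, the function $t_j\mapsto A_j$ vanishes at $0$ and has second derivative at least $1/2$. Hence $\{t_j>0:A_j\ge0\}$ is an interval, on which $A_j'\ge t_j/4$. On this interval, for $t_j\ge4/\sqrt\beta$,
$$\frac{d}{dt_j}\log s_j=\frac1{t_j}-\frac\beta2A_j'\le-\frac{\beta t_j}{16}.$$
Splitting at $4/\sqrt\beta$, we find for every $s>0$ that
$$\int\beta t_j\,(s/s_j)^{1/4}\,\mathbf 1\{s_j\ge s,\ A_j\ge0\}\,dt_j\le8+16\int_0^\infty e^{-v/4}\,dv=72.$$

Now split according to the index $k$ with $s_k=s_{\min}$. Integrate the other $d$ radial variables first, with $s=s_k$ and $t_j^{d-1}\le(10R)^{d-2}t_j$. This cancels $\beta^d$. The integrals over $t_k$ and $X_0$ contribute $R^C$.

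By Lemma A.3(b) and (15), the remaining angular integral is at most
$$C\Big(\int_{-1}^1\phi\Big)^{d-1}=C\big(4+2\log(1/\tau)\big)^{d-1}\le R^CL_{n,\varepsilon}^{d-1}.$$
Summing $R^Ce^{-cR^d}$ over $R$ proves (12). ∎

### A.5 Proof of Theorem 5.1

*Absence of distant critical points.* We argue along subsequences. If $n\varepsilon^d\to\infty$, Theorem 3.4(a) applies.

If $n\varepsilon^d\le m_0$, repeat the proof of (9), counting only cells with a critical point at original distance at least $\eta$ from $\mathrm{Crit}(f)$. These cells have $\gamma\ge c/\ell$. So only terms with $R^2\ge c\log n/\beta$ occur, and each integral is $O((\log n)^{d-2})$. This gives
$$\mathbb P(\mathcal D_\eta)\le o(1)+C(\log n)^{d-2}e^{-c\Lambda_n}.$$
When $n\varepsilon^d\le1$, take $m_0=1$ to obtain both sufficient conditions. When $1\le n\varepsilon^d\le m_0$, we have $\Lambda_n\ge(\log n)^{d/2}$, and the bound tends to zero for any $m_0$.

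*Presence of distant critical points.* Suppose that $\Lambda_n=O(\log\log n)$, and take
$$\ell=\max\{n^{-1/d},\ \varepsilon\sqrt{C_1\log n}\}.$$
Then $\beta\ge C_1\log n$, $m\le1+C\Lambda_n$ and $\log(1/\ell)\asymp\log n$.

The shell $\eta_0/2\le\ell|z-z^*|\le\eta_0$ consists of admissible points with $\gamma\asymp1/\ell$. If $\eta_0$ is small and $\eta<\eta_0/4$, a local maximum produced there by Lemma A.4 implies $\mathcal D_\eta$. A maximal $3R_1$-separated subset has cardinality of order $\ell^{-d}$, so
$$\mathbb E\Xi\ge ce^{-C\Lambda_n}(\log n)^{d-2}.$$

If $d\ge3$ and $\Lambda_n\le c\log\log n$ with $c$ small, this diverges. Then (8) gives $\mathbb P(\mathcal D_\eta)\to1$.

If $d=2$ and $\Lambda_n$ is bounded along a subsequence, then $\mathbb E\Xi\ge c$ there. By (8), $\mathbb P(\Xi>0)\ge(\mathbb E\Xi)^2/\mathbb E\Xi^2$ is bounded away from zero. The probability that some $E_z$ occurs with $Z_z>e^\beta$ is at most $Cme^{-\beta}\ell^{-d}\to0$. Hence $\mathbb P(\mathcal D_\eta)$ does not tend to zero. ∎
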